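# Linearized Neural Networks under Differential Constraints: Integral Representation and Optimal Approximation Rates without Stable Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liu and Tian proved that linearized ReLU$^k$ networks approximate divergence-free Sobolev fields at the optimal rate while keeping the constraint exact. Their argument requires a potential that gains the full order of derivatives. We remove this requirement. On bounded convex domains in dimensions two and three, we obtain the optimal rate $n^{-(r-s)/d}$ for every homogeneous constant-coefficient constraint that has a potential at all, with no rank condition, once the activation degree is large enough. In higher dimensions the same holds if the rank of the symbol drops only inside finitely many hyperplanes with real normals. The proof uses an integral representation whose density is singular along finitely many great spheres, and inner parameters graded toward these spheres. The original scheme does not suffice: for poloidal divergence-free fields on a cube, square-integrable densities fail to represent the Sobolev space, and antipodally quasi-uniform parameters lose a power of $n$.

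## 1 Introduction

Incompressibility is one of many linear constraints that a discretization should respect. An equilibrated stress is symmetric and divergence-free. A geostrophic velocity has zero horizontal divergence. A poloidal field has zero divergence and zero vertical vorticity. An unsteady incompressible flow, viewed in space-time, is divergence-free in only some of its variables. Each of these conditions has the form
$$A(\partial)u=0,$$
where $A$ is a polynomial matrix with homogeneous rows. The neuron $a\,\sigma_m(w\cdot x+b)$, with $\sigma_m(t)=t_+^m$, satisfies the constraint whenever $A(w)a=0$. We ask whether $n$ such neurons, with inner parameters fixed in advance, approximate all Sobolev solutions at the optimal rate. Three lines of work bear on this question.

In *constrained kernel and network models*, the field is written as $u=B(\partial)\phi$ with $AB=0$, and $\phi$ is a Gaussian process [9, 10] or a neural network [6]. This construction is available for every constraint that admits a potential. To our knowledge, optimal Sobolev rates have not been proved in this generality.

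For *linearized networks*, the optimal scalar rates are due to Petrushev [14] and to Liu, Mao and Xu [11], who also found the scalar integral representation. He, Liu and Tian [5, Theorems 3.1 and 4.2] transferred both results to divergence-free fields on starlike domains. Their revised version treats Lipschitz domains without cavities and randomly sampled parameters. Hu, Wang and Xu [8] constructed exact de Rham complexes from the same neurons.

The transfer in [5] rests on *stable potentials*: each $u\in H^r$ must equal $B(\partial)\phi$ with $\phi\in H^{r+\deg B}$. Costabel and McIntosh [2] provide such potentials for the de Rham complex. Related results for general operators assume constant rank over $\mathbb R$ [15] or over $\mathbb C$ [3]. The last three constraints listed above satisfy neither assumption, and Section 5 shows that stable potentials can fail to exist.

In this work we obtain the optimal rate without them. Let $\Omega$ be bounded and convex, let $d\le3$, and let $A$ be any constraint that admits a potential. For large $m$, every solution in $H^{m+(d+1)/2}(\Omega)$ can be written as
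$$u(x)=\int_{\mathbb S^d}a(\theta)\,\sigma_m(\theta\cdot\tilde x)\,d\theta,\qquad A(w)a(\theta)=0,$$
where $\theta=(w,b)$ and $\tilde x=(x,1)$. The density $a$ is a distribution that is locally square integrable away from finitely many great spheres, and the order of its singularity does not depend on $m$ (Theorem 3.1). Refining the parameters toward these spheres multiplies their number by only a constant. It gives a linear space $V_n$ of exactly constrained networks of width $n$ with
$$\inf_{v\in V_n}\|u-v\|_{H^s(\Omega)}\lesssim n^{-(r-s)/d}\|u\|_{H^r(\Omega)},\qquad 0\le s<m+\tfrac12-m_0,\quad s\le r\le m+\tfrac{d+1}2$$
(Theorem 4.3). The threshold $m_0$ depends only on the constraint. For $d\ge4$ we prove the same under Assumption (H) below, which covers space-time incompressibility.

When the complex rank is constant, $m_0=0$ and no grading is needed. In this simpler case the result extends to Lipschitz domains and contains the rate theorem of [5] (Corollary 4.4). For poloidal fields on a cube, by contrast, every antipodally quasi-uniform parameter set has worst-case $L^2$ error at least $c\,n^{-\frac r3\cdot\frac{m+2}{m+3}}$, even with unrestricted outer coefficients (Theorem 5.1).

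Section 2 collects the scalar theory and the tools concerning potentials. Sections 3 and 4 prove the representation and the rates. Section 5 proves the lower bound, and Section 6 states what remains open.

## 2 Preliminary

Implied constants may depend on $A$, $\Omega$, the activation degree and the Sobolev indices. They never depend on the target or on the parameter set. We call an integer *fixed* if it depends only on the constraint, and so not on the activation degree.

### 2.1 Linearized networks

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. For an integer $k\ge0$, put $r_k=k+\frac{d+1}2$, with the convention $\sigma_0=\mathbf 1_{(0,\infty)}$. For $f\in C_c^\infty(\Omega)$, the function
$$S_k^*f(\theta)=\int_\Omega\sigma_k(\theta\cdot\tilde x)f(x)\,dx$$
is smooth for $\theta\ne0$. We may therefore define $S_k\psi$ for any distribution $\psi$ on $\mathbb S^d$ by $\langle S_k\psi,f\rangle=\langle\psi,S_k^*f\rangle$. For $\psi\in L^2$ this is $\int\psi(\theta)\sigma_k(\theta\cdot\tilde x)\,d\theta$, and $S_k\delta_\theta$ is a single neuron. If $p$ is a homogeneous polynomial of degree $l\le k$, then
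$$p(\partial)S_k\psi=\frac{k!}{(k-l)!}\,S_{k-l}\big(p(w)\psi\big).\tag{2.1}$$

Spherical convolution with $\sigma_k$ multiplies harmonics of degree $l$ by a factor $O((1+l)^{-r_k})$; see [1, Appendix D] and [11, Section 3]. The function $S_k\psi(x)$ is $|\tilde x|^k$ times this convolution evaluated at $\tilde x/|\tilde x|$. Hence
$$S_k:H^{s-r_k}(\mathbb S^d)\to H^s(\Omega)\quad\text{is bounded for every }s\ge0.\tag{2.2}$$

**Theorem 2.1 (Scalar integral representation, Theorem 2.3 of [11]).** *Every $f\in H^{r_k}(\Omega)$ equals $S_k\psi$ for some $\psi$ with $\|\psi\|_{L^2(\mathbb S^d)}\lesssim\|f\|_{H^{r_k}(\Omega)}$.*

We also use a local form of the standard bound for functions with scattered zeros [13].

**Lemma 2.2 (Scattered zeros).** *For $\tau>d/2$ there is $C_0$ with the following property. Let $F\subset\mathbb S^d$ be closed, $\eta>0$ and $g\in H^\tau(\mathbb S^d)$. Suppose that every point within distance $C_0\eta$ of $F$ is within distance $\eta$ of a zero of $g$. Then, for integers $0\le l\le\tau$,*
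$$\|\nabla^lg\|_{L^2(F)}\lesssim\eta^{\tau-l}\|g\|_{H^\tau(\mathbb S^d)},$$
*with a constant independent of $F$ and $\eta$.*

*Proof.* We may assume that $\eta$ is small. In coordinate charts, cover $F$ by boundedly overlapping balls $O$ of radius comparable to $C_0\eta$, lying in the $C_0\eta$-neighborhood of $F$. For large $C_0$, Markov's inequality shows that the zeros in $O$ form a norming set for polynomials of degree less than $\lceil\tau\rceil$. The Bramble–Hilbert lemma, Sobolev embedding and scaling give $|g|_{H^l(O)}\lesssim\eta^{\tau-l}|g|_{H^\tau(O)}$, with the Slobodeckij seminorm if $\tau$ is not an integer. Square and sum over $O$. ∎

### 2.2 Constrained vector fields and potentials

Let $d\ge2$ and $\mathcal R=\mathbb R[\xi_1,\dots,\xi_d]$. Let $A$ be a matrix over $\mathcal R$ with $N$ columns, each of whose rows is homogeneous. Write $\langle A\rangle$ for the module generated by its rows, and set
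$$H^r_A(\Omega)=\{u\in H^r(\Omega;\mathbb R^N):A(\partial)u=0\}.$$
Let $\rho$ be the maximal rank of $A(\zeta)$, and let $Z=\{\zeta\in\mathbb C^d:\operatorname{rank}A(\zeta)<\rho\}$. A *minor* will mean a nonzero $\rho\times\rho$ minor of $A$, understood as $1$ if $\rho=0$.

**Definition 2.3.** The constraint $A$ *admits a potential* if $\langle A\rangle$ contains every polynomial row that annihilates all polynomial columns $y$ with $Ay=0$.

This is the usual algebraic form of the condition that, for some $B$, the smooth solutions on $\mathbb R^d$ are exactly the fields $B(\partial)\phi$; see [4, 10]. It involves no estimate on $\phi$. The compatibility conditions of an arbitrary homogeneous operator $B$ form such a constraint.

**Assumption (H).** $A$ admits a potential, and there are pairwise nonparallel unit vectors $e_1,\dots,e_J\in\mathbb R^d$ such that every $\zeta\in Z\setminus\{0\}$ satisfies $e_i\cdot\zeta=0$ for some $i$.

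We regard these vectors as part of the constraint. The case $J=0$ means constant rank on $\mathbb C^d\setminus\{0\}$.

**Lemma 2.4.** *If $d\le3$, every constraint that admits a potential satisfies (H). If $d=2$, one may take $J=0$.*

*Proof.* By Definition 2.3, the module $\mathcal R^N/\langle A\rangle$ is torsion-free. Localize $\mathcal R$ at the prime ideal generated by an irreducible polynomial $p$. Over this principal ideal domain, the $\rho$ nonzero entries of the Smith form of $A$ must be units. Hence $p$ does not divide all minors.

The minors are therefore coprime, also over $\mathbb C$, and the cone $Z$ has dimension at most $d-2$. For $d=2$ this gives $Z\subset\{0\}$. For $d=3$, $Z$ lies in finitely many lines $\mathbb C\zeta$. For each line, choose a unit vector orthogonal to $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. ∎

A matrix of full row rank with coprime minors admits a potential. Indeed, a row $C$ as in Definition 2.3 equals $RA$ for a unique rational row $R$. By Cramer's rule, $\Delta R$ is polynomial for each minor $\Delta$, so $R$ is polynomial. This gives the following examples.

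- The divergence satisfies (H) with $J=0$ in every dimension. So do $\operatorname{div}$ and $\operatorname{div}\operatorname{div}$ on symmetric tensors, whose symbols are onto for all complex $\zeta\neq0$.
- The partial divergence $\partial_1u_1+\dots+\partial_{d'}u_{d'}$, with $2\le d'<d$, satisfies (H) with $J=1$.
- Poloidal fields in $\mathbb R^3$, whose classical potential is $\operatorname{curl}\operatorname{curl}(0,0,\phi)$, are defined by
$$\nabla\cdot u=0,\qquad\partial_1u_2-\partial_2u_1=0.\tag{2.3}$$
The minors are $\xi_1^2+\xi_2^2$, $\xi_2\xi_3$ and $-\xi_1\xi_3$. The cone $Z$ consists of the lines through $(0,0,1)$ and $(1,\pm i,0)$.

Assume (H) from now on. The next lemma uses the Nullstellensatz as in [16] and [3], with an additional factor that vanishes where the rank drops.

**Lemma 2.5.** *There are a power $\pi$ of $\prod_{i=1}^J(e_i\cdot\xi)$, an integer $\nu\ge1$, and polynomial matrices $B_\mu,G_\mu$, indexed by $|\mu|=\nu$, such that*
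$$\pi\,\xi^\mu I=B_\mu+G_\mu A,\qquad AB_\mu=0.\tag{2.4}$$
*Put $\alpha=\deg\pi$ and $\beta=\alpha+\nu$. The block row $B=(B_\mu)_\mu$ is homogeneous of degree $\beta$, and a polynomial row $C$ satisfies $CB=0$ if and only if $C\in\langle A\rangle$.*

*Proof.* Let $\pi_0=\prod_i(e_i\cdot\xi)$. Each $\pi_0\xi_l$ vanishes on $Z$, so for some $p\ge1$ all the polynomials $(\pi_0\xi_l)^p$ lie in the ideal generated by the minors. Take $\pi=\pi_0^p$ and $\nu=dp$. Then $\pi\xi^\mu=\sum_\Delta c_{\mu,\Delta}\Delta$ for $|\mu|=\nu$, with $c_{\mu,\Delta}$ real and homogeneous of degree $\beta-\deg\Delta$.

Suppose that $\Delta$ is formed from the rows $R$ and columns $K$ of $A$. Let $G_\Delta$ contain the adjugate of that submatrix in rows $K$ and columns $R$, and zeros elsewhere. Since $A$ has rank $\rho$, we have $AG_\Delta A=\Delta A$. Also $G_\Delta A$ is homogeneous of degree $\deg\Delta$. Thus $G_\mu=\sum_\Delta c_{\mu,\Delta}G_\Delta$ and $B_\mu=\pi\xi^\mu I-G_\mu A$ satisfy (2.4).

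If $Ay=0$, then $B_\mu y=\pi\xi^\mu y$. Hence $CB=0$ implies $Cy=0$ for all such $y$, and so $C\in\langle A\rangle$. The converse follows from $AB=0$. ∎

We need two analytic tools. The first is sharp in the Sobolev scale, but it applies to $\pi(\partial)u$ and leaves a remainder. It combines the Sobolev representation formula, as in [16], with the patching idea of [2].

**Lemma 2.6 (Parametrix).** *On a bounded Lipschitz domain there are linear operators $P:H^r\to H^{r+\nu}$ and $L:H^r\to H^{r-\alpha+1}$, bounded for every $r\ge\alpha$, such that*
$$\pi(\partial)u=B(\partial)Pu+Lu\qquad\text{for }u\in H^r_A(\Omega).$$
*In particular, $A(\partial)Lu=0$.*

*Proof.* Cover $\overline\Omega$ by finitely many open sets $O$, each with an open truncated cone $\Gamma$ such that $(\Omega\cap O)+\Gamma\subset\Omega$. Choose $\varphi\in C_c^\infty(\Gamma)$ with integral one. Averaging Taylor's formula about $x+y$ against $\varphi(y)$ gives, on $\mathbb R^d$,
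$$f=T_0f+\sum_{|\mu|=\nu}T_\mu\partial^\mu f,\qquad T_\mu f(x)=\frac{\nu}{\mu!}\int_0^1t^{\nu-1}\!\int(-y)^\mu\varphi(y)f(x+ty)\,dy\,dt.$$
Here $T_0$ is convolution with a test function. The multiplier of $T_\mu$ is bounded by
$$C\int_0^1t^{\nu-1}(1+t|\xi|)^{-\nu-1}dt\lesssim(1+|\xi|)^{-\nu}.$$
If a distribution $f$ vanishes in $\Omega$, then $T_\mu f$ vanishes in $\Omega\cap O$.

Let $E$ be Stein's extension operator and take $f=\pi(\partial)Eu$. Since $A(\partial)Eu=0$ in $\Omega$, identity (2.4) gives
$$\pi(\partial)u=T_0\pi(\partial)Eu+\sum_\mu B_\mu(\partial)T_\mu Eu\qquad\text{in }\Omega\cap O.$$
Multiply by a subordinate partition of unity $\chi_O$ and sum. This proves the identity with
$$(Pu)_\mu=\sum_O\chi_OT^O_\mu Eu,\qquad Lu=\sum_O\Big(\chi_OT_0^O\pi(\partial)Eu-\sum_\mu[B_\mu(\partial),\chi_O]T^O_\mu Eu\Big).$$
The commutators have order $\beta-1$, which gives the bound on $L$. ∎

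The second tool is the Ehrenpreis–Malgrange theorem. It is exact but loses derivatives. We give the deduction because we need the loss to be independent of $r$.

**Lemma 2.7 (Solvability with a fixed loss).** *Let $\Omega$ be bounded and convex, and let $Q$ be a polynomial matrix with homogeneous rows. There is an integer $\kappa(Q)\geq0$ such that the following holds for all $r\ge\kappa(Q)$. If $f\in H^r(\Omega)$ is compatible, meaning that $C(\partial)f=0$ whenever $CQ=0$, then $f=Q(\partial)\phi$ with $\|\phi\|_{H^{r-\kappa(Q)}(\Omega)}\lesssim\|f\|_{H^r(\Omega)}$.*

*Proof.* We use two results from [7, Theorems 7.6.11 and 7.6.13].

(a) For each polynomial matrix $M$ there is an integer $N_0$ with this property. If $\Phi$ is plurisubharmonic on $\mathbb C^d$ with uniformly bounded oscillation on unit balls, then for every entire $U$ there is an entire $V$ with $MV=MU$ and
$$\int|V|^2e^{-\Phi}(1+|\zeta|^2)^{-N_0}\le K\int|MU|^2e^{-\Phi},$$
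where $K$ does not depend on $U$.

(b) On a convex open set, every smooth compatible $f$ equals $Q(\partial)\phi$ for a smooth $\phi$.

Write $Q^t=Q(-\partial)^T$, let $M$ be its Fourier symbol, and put $\kappa(Q)=N_0+2d+1$ and $r'=r-\kappa(Q)$. Let $H$ be the support function of $\overline\Omega$. For $g\in C_c^\infty(\Omega)$, pairing with an exponential gives
$$|\widehat{Q^tg}(\zeta)|\lesssim(1+|\zeta|)^{r'}e^{H(\operatorname{Im}\zeta)}\|Q^tg\|_{H^{-r'}(\mathbb R^d)}.$$
Apply (a) with $U=\hat g$ and $\Phi=2H(\operatorname{Im}\zeta)+(r'+d+1)\log(1+|\zeta|^2)$. By the mean value inequality, $V$ obeys the same pointwise bound with $r'+d+1+N_0$ in place of $r'$. The Paley–Wiener theorem gives a distribution $v$ supported in $\overline\Omega$ with
$$Q^tv=Q^tg,\qquad\|v\|_{H^{-r}}\lesssim\|Q^tg\|_{H^{-r'}}.$$

If $f$ is smooth and compatible near $\overline\Omega$, then (b) gives $\langle f,g\rangle=\langle f,v\rangle$. Therefore
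$$|\langle f,g\rangle|\lesssim\|f\|_{H^r(\Omega)}\|Q^tg\|_{H^{-r'}}.$$
Such $f$ are dense among the compatible fields in $H^r(\Omega)$. To see this, place the origin in $\Omega$, replace $f_i$ by $\lambda^{\deg Q_i}f_i(\lambda\,\cdot)$ with $\lambda\uparrow1$, where $Q_i$ is the $i$-th row, and mollify. The inequality thus holds for all compatible $f$, and the Hahn–Banach theorem produces $\phi$. ∎

## 3 Integral Representation of Constrained Vector Fields via ReLU$^k$ Features

We write $m$ for the degree of the neurons in the field and $k=m+\beta$ for the degree in the potential. The index $k$ of [5] corresponds to $m+1$. Define
$$\Sigma_i=\{(w,b)\in\mathbb S^d:e_i\cdot w=0\},\qquad\Sigma=\bigcup_i\Sigma_i,\qquad\omega(w,b)=\min_i|e_i\cdot w|,$$
with $\omega=1$ if $J=0$.

**Theorem 3.1 (Integral representation of $H_A^{r_m}(\Omega)$).** *Assume (H), and let $\Omega$ be bounded and convex. There is a fixed integer $\kappa\ge0$, equal to $0$ if $J=0$, such that for $m\ge\kappa$ every $u\in H^{r_m}_A(\Omega)$ has the form*
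$$u=S_m\big(B(w)\psi\big),\qquad\|\psi\|_{H^{-\kappa}(\mathbb S^d)}+\|\omega^\kappa\psi\|_{L^2(\mathbb S^d\setminus\Sigma)}\lesssim\|u\|_{H^{r_m}(\Omega)}.\tag{3.1}$$
*The density $a=B(w)\psi$ satisfies $A(w)a=0$.*

*Proof.* Put $r=r_m$. Every object constructed below has norm $\lesssim\|u\|_{H^r}$ in the indicated space. By (2.1), it suffices to obtain $u=B(\partial)S_k\psi$ with $\psi$ bounded as in (3.1).

*Step 1: a derivative of $u$ has a stable potential.* Let $j=\kappa(B)+\beta$, $\Pi=\pi^j$ and $D=j\alpha$. Applying Lemma 2.6 successively to $u,Lu,\dots,L^{j-1}u$ gives
$$\Pi(\partial)u=B(\partial)\sum_{l<j}\pi(\partial)^{j-1-l}PL^lu+L^ju.$$
The sum lies in $H^{r+\beta-D}$, and $L^ju\in H_A^{r-D+j}$. By Lemma 2.5, $L^ju$ is compatible for $B$. Lemma 2.7 gives it a potential in $H^{r-D+j-\kappa(B)}=H^{r+\beta-D}$. Hence
$$\Pi(\partial)u=B(\partial)f,\qquad f\in H^{r_{k-D}}(\Omega).$$
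By Theorem 2.1, $f=S_{k-D}\psi_0$ with $\psi_0\in L^2$. If $J=0$, then $\Pi=1$ and the proof is complete for every $m\ge0$.

*Step 2: division on the parameter sphere.* Each function $e_i\cdot w$ vanishes to exactly first order on $\Sigma_i$. Hardy's inequality therefore gives $\|g\|_{H^l}\lesssim\|(e_i\cdot w)g\|_{H^{l+1}}$ for smooth $g$ and integers $l\ge0$. By iteration, $\|g\|_{L^2}\lesssim\|\Pi(w)g\|_{H^D}$. The Hahn–Banach theorem gives $\psi_1\in H^{-D}(\mathbb S^d)$ with
$$\Pi(w)\psi_1=\frac{(k-D)!}{k!}\psi_0.$$
Outside $\Sigma$ we have $\omega^D|\psi_1|\le|\psi_0|$. By (2.1), $\Pi(\partial)S_k\psi_1=f$. Together with (2.2), this shows that
$$u_0:=u-B(\partial)S_k\psi_1\in H_A^{r-D}(\Omega),\qquad\Pi(\partial)u_0=0.$$

*Step 3: a potential for the remainder.* Let $N'$ be the number of columns of $B$. By the Artin–Rees lemma there is a fixed $p$ such that
$$\Pi^p\mathcal R^{N'}\cap\langle B\rangle\subset\Pi\langle B\rangle.$$
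We claim that the system
$$B(\partial)\phi=u_0,\qquad\Pi^p(\partial)\phi=0$$
is compatible. Suppose that $CB+\Pi^pC_1=0$. Then $CB=\Pi C_2B$ for some row $C_2$, so $C-\Pi C_2\in\langle A\rangle$ by Lemma 2.5. Hence $C(\partial)u_0=0$, as claimed. Lemma 2.7 solves the system with a fixed loss of derivatives.

Write $\Pi^p=\prod_i(e_i\cdot\xi)^q$, and consider next the system
$$\sum_i\phi_i=\phi,\qquad(e_i\cdot\partial)^q\phi_i=0\quad(1\le i\le J).$$
The polynomials $(e_i\cdot\xi)^q$ are pairwise coprime, so its compatibility conditions are generated by $\Pi^p(\partial)\phi=0$. A second application of Lemma 2.7 gives solutions
$$\phi_i\in H^{r-\kappa_1}(\Omega)\subset W^{m-\kappa_1,\infty}(\Omega),$$
where $\kappa_1\ge D$ is fixed.

*Step 4: the remainder has a density supported in $\Sigma$.* Let $x'$ and $\Omega_i$ be the orthogonal projections of $x$ and $\Omega$ onto $e_i^\perp$. By convexity,
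$$\phi_i(x)=\sum_{l<q}(e_i\cdot x)^lg_{il}(x'),\qquad g_{il}(x')=\frac1{l!}\sum_{l'<q-l}\frac{(-e_i\cdot x)^{l'}}{l'!}(e_i\cdot\partial)^{l+l'}\phi_i(x).$$
The second formula shows that $g_{il}\in W^{m-\kappa_1-q,\infty}(\Omega_i)$. Put $k'=m-\kappa_1-q-d$. Then $g_{il}\in H^{k'+d/2}(\Omega_i)$, and Theorem 2.1 in dimension $d-1$ gives
$$g_{il}(x')=\int_{\Sigma_i}\sigma_{k'}(\theta\cdot\tilde x)\psi_{il}(\theta)\,d\theta,\qquad\psi_{il}\in L^2(\Sigma_i).$$

For $G\in C^\infty(\mathbb S^d)$, let $G^\sharp$ be its positively homogeneous extension of degree $k$. Define
$$\langle\psi_2,G\rangle=\frac{k'!}{k!}\sum_{i,l}\int_{\Sigma_i}\psi_{il}\,(e_i\cdot\nabla_w)^l\partial_b^{\,k-k'-l}G^\sharp\,d\theta.$$
Since
$$\frac{k'!}{k!}(e_i\cdot\nabla_w)^l\partial_b^{\,k-k'-l}\sigma_k(\theta\cdot\tilde x)=(e_i\cdot x)^l\sigma_{k'}(\theta\cdot\tilde x),$$
we have $S_k\psi_2=\phi$. The distribution $\psi_2$ is supported in $\Sigma$. By the trace theorem it lies in $H^{-\kappa}(\mathbb S^d)$, where
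$$\kappa:=k-k'+1=\beta+\kappa_1+q+d+1.$$
This integer is fixed and at least $D$. The condition $m\ge\kappa$ makes all regularity indices on $\Omega$ and all degrees used above nonnegative. Finally, $u=B(\partial)S_k(\psi_1+\psi_2)$, and $\psi_1+\psi_2$ satisfies the required bound. ∎

The singularity of the density has fixed order, whereas the neurons become smoother in $\theta$ as $m$ grows. The next section uses this difference to absorb the singularity by a mild refinement near $\Sigma$.

## 4 Constrained Finite Neuron Spaces and Optimal Error Rates

### 4.1 Constrained finite neuron spaces

**Definition 4.1.** For a finite set $\Theta\subset\mathbb S^d$, let
$$V^m_\Theta=\operatorname{span}\{a\,\sigma_m(w\cdot x+b):(w,b)\in\Theta,\ w\ne0,\ A(w)a=0\}.$$
Put $\gamma=\frac1{2d}$. For $0<h\le\frac12$, we call $\Theta$ *$h$-graded* if
$$\operatorname{dist}(\theta,\Theta)\le h\,(\omega(\theta)+h)^\gamma\qquad\text{for all }\theta\in\mathbb S^d.$$

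All elements of $V_\Theta^m$ satisfy the constraint exactly, and $\dim V^m_\Theta\le N\,\#\Theta$. For the divergence this is the space of [5]. If $J=0$, every set of mesh norm at most $h$ is $h$-graded.

**Lemma 4.2.** *There are $h$-graded sets with $\#\Theta\lesssim h^{-d}$.*

*Proof.* For each dyadic $t\in(h/2,1]$, choose a maximal $ht^\gamma$-separated subset of $\{\omega\le2t\}$. Comparing volumes shows that it has $\lesssim t\,(ht^\gamma)^{-d}=t^{1/2}h^{-d}$ points. The union $\Theta$ of these sets therefore has $\lesssim h^{-d}$ points.

Given $\theta$, let $t$ be the largest dyadic number not exceeding $\min\{1,\omega(\theta)+h\}$. Then $t>h/2$ and $\omega(\theta)\le2t$. Hence $\operatorname{dist}(\theta,\Theta)\le ht^\gamma\le h(\omega(\theta)+h)^\gamma$. ∎

### 4.2 Convergence Analysis

**Theorem 4.3 (Optimal rates).** *Let $\Omega\subset\mathbb R^d$ be a bounded convex domain. Let $A$ admit a potential, and assume (H) if $d\ge4$. Put $m_0=(2d+1)\kappa$, with $\kappa$ from Theorem 3.1, so that $m_0=0$ if $J=0$. Suppose that*
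$$0\le s<m+\tfrac12-m_0,\qquad s\le r\le r_m.$$
*Then, for every $h$-graded set $\Theta$ and every $u\in H^r_A(\Omega)$,*
$$\inf_{v\in V_\Theta^m}\|u-v\|_{H^s(\Omega)}\lesssim h^{r-s}\|u\|_{H^r(\Omega)}.\tag{4.1}$$
*In particular, there are sets of at most $n$ parameters, independent of $u$, $m$, $r$ and $s$, for which the error is $\lesssim n^{-(r-s)/d}\|u\|_{H^r(\Omega)}$.*

*Proof.* Assumption (H) holds in all cases by Lemma 2.4, and the condition on $s$ implies $m\ge m_0\ge\kappa$.

First let $r=r_m$ and $\|u\|_{H^r}=1$. Put $\tau=r_m-s$, so that $\tau>\frac d2+m_0$. By Theorem 3.1, $u=B(\partial)S_k\psi$ with $\psi$ bounded as in (3.1). The operator $B(\partial)$ maps $H^{s+\beta}$ boundedly to $H^s$, and it maps networks of degree $k$ on $\Theta$ into $V_\Theta^m$. It therefore suffices to approximate each component of $S_k\psi$ in $H^{s+\beta}(\Omega)$ with error $O(h^\tau)$. We may assume that $\psi$ is scalar.

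By duality, this error is the supremum of $\langle f,S_k\psi\rangle$ over unit functionals $f$ on $H^{s+\beta}(\Omega)$ that annihilate the neurons $S_k\delta_\theta$, $\theta\in\Theta$. By (2.2), $g=S_k^*f$ satisfies $\|g\|_{H^\tau}\lesssim1$. Since $\delta_\theta\in H^{-\tau}$, the function $g$ vanishes on $\Theta$. We must show that $|\langle\psi,g\rangle|\lesssim h^\tau$.

For $h\le t\le2$, apply Lemma 2.2 with $F=\{\omega\le t\}$ and $\eta=C_1ht^\gamma$. Within distance $C_0\eta$ of $F$ we have $\omega+h\le(2+2C_0C_1)t$. The hypothesis of the lemma thus holds once $C_1\ge(2+2C_0C_1)^\gamma$, which is true for large $C_1$. We obtain
$$\|\nabla^lg\|_{L^2(\{\omega\le t\})}\lesssim(ht^\gamma)^{\tau-l},\qquad0\le l\le\kappa.\tag{4.2}$$

Choose $\chi_0\in C_c^\infty(-2,2)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-1,1]$, and put
$$\chi=1-\prod_i\big(1-\chi_0(e_i\cdot w/h)\big).$$
Away from $\Sigma$, we sum (4.2) over dyadic $t\le2$. Since $\gamma\tau>\kappa$,
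$$|\langle\psi,(1-\chi)g\rangle|\lesssim\|\omega^{-\kappa}g\|_{L^2(\{\omega\ge h\})}\lesssim h^\tau\sum_tt^{\gamma\tau-\kappa}\lesssim h^\tau.$$
Near $\Sigma$, we use (4.2) with $t=2h$:
$$|\langle\psi,\chi g\rangle|\lesssim\|\chi g\|_{H^\kappa}\lesssim\sum_{l\le\kappa}h^{l-\kappa}h^{(1+\gamma)(\tau-l)}\lesssim h^{(1+\gamma)(\tau-\kappa)}\le h^\tau.$$
The last inequality holds because $\tau\ge(2d+1)\kappa$. This proves (4.1) for $r=r_m$.

For smaller $r$ we smooth the field itself. Take $\varphi\in C_c^\infty(\Omega)$ with integral one, and set
$$R_hu(x)=\int\varphi(y)\,u\big((1-h)x+hy\big)\,dy.$$
This operator preserves the constraint because the rows of $A$ are homogeneous. For integers $j,l\ge0$ and unconstrained $u$, integration by parts in $y$ and the fundamental theorem of calculus give
$$\|R_hu\|_{H^{j+l}}\lesssim h^{-l}\|u\|_{H^j},\qquad\|(I-R_h)u\|_{H^j}\lesssim h\|u\|_{H^{j+1}}.$$
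Let $u_h=u-(I-R_h)^Ku$ with an integer $K\ge r_m$. Interpolation in the unconstrained Sobolev scale yields
$$\|u-u_h\|_{H^s}\lesssim h^{r-s}\|u\|_{H^r},\qquad\|u_h\|_{H^{r_m}}\lesssim h^{r-r_m}\|u\|_{H^r}.$$
Applying the first case to $u_h\in H^{r_m}_A(\Omega)$ proves (4.1). The last assertion follows from Lemma 4.2. ∎

When the rank is constant, convexity can be dropped at the price of a finite-dimensional enrichment. For the divergence, such an enrichment was suggested in [5, Remark 4.4].

**Corollary 4.4 (Constant rank on Lipschitz domains).** *Assume (H) with $J=0$, and let $\Omega$ be a bounded Lipschitz domain. There is a finite-dimensional space $\mathcal H$ of smooth solutions such that (4.1) holds with $V^m_\Theta+\mathcal H$ in place of $V_\Theta^m$. This is true for every $\Theta$ of mesh norm at most $h$ and for all $m\ge0$, $0\le s<m+\frac12$ and $s\le r\le r_m$. For the divergence on a domain starlike with respect to a ball, one may take $\mathcal H=\{0\}$.*

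*Proof.* Here $\pi=1$, so the operator $L$ of Lemma 2.6 gains one derivative and is compact on every $H^r_A(\Omega)$. Its generalized eigenspace $\mathcal H$ for the eigenvalue $1$ is finite-dimensional. It consists of smooth fields, so it does not depend on $r$. By the Riesz decomposition,
$$u=z+(I-L)u'=z+B(\partial)Pu',\qquad z\in\mathcal H,\quad u'\in H^r_A(\Omega),\quad\|u'\|_{H^r}\lesssim\|u\|_{H^r}.$$
Extend $Pu'\in H^{r+\beta}$ to a ball. Apply Theorem 4.3 there to its components, with $A=0$ and degree $m+\beta$, and then apply $B(\partial)$. For the last assertion, use the stable potential of [2, Proposition 4.1] in the same way. ∎

**Remark 4.5 (Optimality).** If $\rho<N$, no linear space $V$ of dimension $O(n)$ has a better rate. Choose a nonzero field $U=B(\partial)\phi$ with $\phi\in C_c^\infty$. Place more than $\dim V$ disjointly supported translates of $U(\lambda\,\cdot)$ in $\Omega$, with $\lambda\simeq n^{1/d}$. On their span, $\|u\|_{H^t}\simeq\lambda^t\|u\|_{L^2}$ for integers $t\ge0$, and hence for real $t\geq0$ by the interpolation inequality. The span contains a nonzero $u$ that is orthogonal to $V$ in $H^s$. Its distance from $V$ is $\|u\|_{H^s}\simeq n^{-(r-s)/d}\|u\|_{H^r}$.

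## 5 Failure of Quasi-Uniform Parameters

Call $\Theta$ *$q$-separated* if $|\theta\pm\theta'|\ge q$ for all distinct $\theta,\theta'\in\Theta$ and both signs. Antipodally quasi-uniform sets [12] are $q$-separated with $q\simeq n^{-1/d}$. In this section $d=3$, so $r_m=m+2$.

**Theorem 5.1.** *Let $A$ be the poloidal constraint (2.3), let $\Omega=(-1,1)^3$, and let $m\ge0$ and $r>0$. For all sufficiently small $q$ and every $q$-separated set $\Theta$,*
$$\sup_{u\in H^r_A(\Omega),\ \|u\|_{H^r}\le1}\ \inf_{v\in V^m_\Theta}\|u-v\|_{L^2(\Omega)}\gtrsim q^{\,r\frac{m+2}{m+3}}.$$
*Moreover, some $u\in H_A^{m+2}(\Omega)$ is not of the form $S_ma$ with $a\in L^2$ and $A(w)a=0$.*

By (2.1) and Theorem 2.1, the second assertion rules out a stable lifting of $H^{m+2}_A(\Omega)$ through any homogeneous potential operator.

The proof requires a local bound on the outer coefficients. The almost orthogonality used below parallels the localized estimates of Liu, Mao and Xu [12]. Their estimates assume that all hyperplanes cross a fixed interior region, so we also have to control the remaining neurons.

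**Lemma 5.2.** *Let $\mathbb B$ be the unit ball of $\mathbb R^3$ and let $v=\sum_jc_j\sigma_m(w_j\cdot x+b_j)$ with $|w_j|=1$. Suppose that $\varrho_{ij}:=\min_\pm|(w_i,b_i)\pm(w_j,b_j)|\ge q$ for $i\ne j$, where $q\le1$. Then, for every $u\in H^{m+2}(\mathbb B)$,*
$$q^{-3/2}\Big(\sum_{|b_j|\le1/2}|c_j|^2\Big)^{1/2}\lesssim q^{-m-2}\|u-v\|_{L^2(\mathbb B)}+\|u\|_{H^{m+2}(\mathbb B)}.$$

*Proof.* Let $I_0=\{j:|b_j|\le\frac58\}$ and $I_1=\{j:|b_j|\le\frac78\}$. Only $O(q^{-3})$ of the planes $w_j\cdot x+b_j=0$ meet $\mathbb B$.

*Step 1: a crude bound.* For $j\in I_1$, consider the disc of radius $\frac1{16}$ about $-b_jw_j$ in the $j$-th plane. If $i\neq j$ and the $i$-th plane meets $\mathbb B$, separation shows that the supremum of $|w_i\cdot x+b_i|$ on this disc is $\gtrsim q$. The part of the disc where $|w_i\cdot x+b_i|\le\epsilon$ therefore has area $\lesssim\epsilon/q$.

Take $\epsilon$ to be a small multiple of $q^4$. Then some ball of radius $\epsilon$ centered on the disc lies in $\mathbb B$ and meets no other plane. On that ball, $v$ is the $j$-th term plus a polynomial of degree at most $m$. Scaling gives $|c_j|\lesssim\epsilon^{-m-3/2}\|v\|_{L^2(\mathbb B)}$. Hence, with $p=4m+9$,
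$$\|c\|_{\ell^2(I_1)}\lesssim q^{3/2-p}\|v\|_{L^2(\mathbb B)}.\tag{5.1}$$

*Step 2: almost orthogonality.* Let $\Phi\in C_c^\infty(\mathbb B)$ be radial with integral one, and let $\Phi_1(t)=\int_{x_1=t}\Phi$. Choose $K$ with $n_0:=2K-m-1>p+3$. Put $\Psi_\lambda=\lambda^3(\Delta^K\Phi)(\lambda\,\cdot)$, where $\lambda=\Lambda/q$ and $\Lambda\ge20$ will be chosen later. Then
$$\lambda^m\Psi_\lambda*\sigma_m(w_j\cdot x+b_j)=z_j(x):=m!\,\Phi_1^{(n_0)}\big(\lambda(w_j\cdot x+b_j)\big).$$
Take a smooth cutoff $0\le\chi\le1$, supported in $|x|<\frac34$ and equal to one for $|x|\le\frac7{10}$. For $i,j\in I_1$, let $G_{ij}=\lambda\int\chi z_iz_j$. Then, uniformly in $\Lambda$,
$$G_{jj}\gtrsim1\quad(j\in I_0),\qquad|G_{ij}|\lesssim(1+\lambda\varrho_{ij})^{-n_0}.\tag{5.2}$$

The first bound and the estimate $|G_{ij}|\lesssim1$ follow by integrating across the slab that supports $z_j$. For the decay, we may assume $w_i\cdot w_j\ge0$, since $\Phi_1$ is even. If the integrand is not identically zero, then $1+\lambda\varrho_{ij}\lesssim1+\lambda|w_i-w_j|$. Choose a unit vector $e\perp w_j$ with $e\cdot w_i\ge|w_i-w_j|/\sqrt2$. The function $z_j$ is constant along $e$, so $n_0$ integrations by parts along $e$ give $|G_{ij}|\lesssim(\lambda|w_i-w_j|)^{-n_0}$. This proves (5.2).

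By Schur's test, $G$ is uniformly bounded on $\ell^2(I_1)$. On the support of $\chi$ we have $F:=\lambda^m\Psi_\lambda*v=\sum_{i\in I_1}c_iz_i$, so $(Gc)_j=\lambda\int\chi Fz_j$. Bessel's inequality and the vanishing moments of $\Psi_\lambda$ now give
$$\|Gc\|_{\ell^2(I_1)}\lesssim\lambda^{1/2}\|F\|_{L^2(\operatorname{supp}\chi)}\lesssim\lambda^{m+1/2}\|u-v\|_{L^2(\mathbb B)}+\lambda^{-3/2}\|u\|_{H^{m+2}(\mathbb B)}.\tag{5.3}$$

*Step 3: localization.* Put $\mu_j=\big(1+(|b_j|-\frac12)_+/q\big)^{-p}$, so that $\mu_j/\mu_i\le(1+\varrho_{ij}/q)^p$. Since $n_0>p+3$, the off-diagonal part of the matrix $(\mu_jG_{ji}/\mu_i)$ has row and column sums $\lesssim\Lambda^{-n_0}$. Therefore
$$\|\mu c\|_{\ell^2(I_0)}\lesssim\|Gc\|_{\ell^2(I_1)}+\Lambda^{-n_0}\|\mu c\|_{\ell^2(I_1)}.$$
On $I_1\setminus I_0$ we have $\mu_j\lesssim q^p$. By (5.1), these indices contribute $\lesssim q^{3/2}\|v\|_{L^2}$. Choose $\Lambda$ large enough to absorb the contribution of $I_0$, insert (5.3), and use $\|v\|_{L^2}\le\|u-v\|_{L^2}+\|u\|_{L^2}$. ∎

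*Proof of Theorem 5.1.* Translate the cube to $(0,2)\times(-1,1)^2$ and normalize all neurons by $|w|=1$. The separation remains $\gtrsim q$. If $A(w)a=0$, then $(w_1^2+w_2^2)(a_1^2+a_2^2)=w_3^2a_3^2$, and hence
$$a_1^2+a_2^2=w_3^2|a|^2.\tag{5.4}$$

Let $g(y_1,y_2)=(1+y_1+iy_2)^{-2}$. For $t\ge4$, define
$$u_t(x)=(\operatorname{Re}g,-\operatorname{Im}g,0)(tx_1,tx_2).$$
By the Cauchy–Riemann equations, $u_t$ satisfies (2.3). Scaling and interpolation give $\|u_t\|_{H^r(\Omega)}\lesssim t^{r-1}$ for every $r\ge0$.

Let $M=m+4$, and define
$$\ell(v)=\int v_1(y_1/t,y_2/t,y_3)\,\partial_2^M\varphi(y)\,dy,\qquad\varphi\in C_c^\infty\big((1,2)\times(-\tfrac12,\tfrac12)^2\big).$$
Since $\operatorname{Re}g$ is not a polynomial in $y_2$, we can choose $\varphi$ independently of $t$ so that $\ell(u_t)=1$. Also $|\ell(v)|\lesssim t\|v\|_{L^2(\Omega)}$.

Consider one admissible neuron, and put $\eta=(w_1,w_2,tw_3)$, so that $|\eta|\simeq1+t|w_3|$. Integration by parts gives
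$$\ell\big(a\sigma_m(w\cdot x+b)\big)=(-w_2)^Ma_1t^{-m}\big\langle\sigma_m^{(M)}(\eta\cdot y+tb),\varphi\big\rangle.$$
The pairing is $O(|\eta|^{m-M})$. It vanishes unless the neuron's plane meets the support of $\ell$, and in that case $t|b|\lesssim|\eta|$. By (5.4), $|a_1|\le t^{-1}|\eta||a|$. Therefore
$$\big|\ell\big(a\sigma_m(w\cdot x+b)\big)\big|\lesssim t^{-m-1}|w_2|^M|a|\,W(w,b),\qquad W=(1+t|w_3|+t|b|)^{-2}.\tag{5.5}$$

Now let $v=\sum_ja_j\sigma_m(w_j\cdot x+b_j)\in V^m_\Theta$, and assume $t\le1/q$. The following sums run over the planes that meet the support of $\ell$. At most $O(4^lq^{-3}t^{-2})$ parameters satisfy $|w_3|+|b|\le2^l/t$, so $\sum_jW(w_j,b_j)^2\lesssim q^{-3}t^{-2}$. Thus
$$|\ell(v)|\lesssim t^{-m-2}q^{-3/2}\Big(\sum_j|w_{j,2}|^{2M}|a_j|^2\Big)^{1/2}.\tag{5.6}$$

Each of these planes contains a point of $\Omega$ at distance at least $|w_2|/4$ from $\partial\Omega$. To find it, start in the support of $\ell$ and move by $\pm\frac12(w_2,-w_1,0)$, choosing the sign so that $x_1$ does not decrease.

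For dyadic $\epsilon\le\frac12$, cover the points at distance at least $\epsilon/4$ from $\partial\Omega$ by $O(\epsilon^{-3})$ balls of radius $\epsilon/8$ whose doubles lie in $\Omega$. Rescaling a doubled ball to $\mathbb B$ keeps the separation $\gtrsim q$ and multiplies the coefficients by $(\epsilon/4)^m$. Lemma 5.2, applied componentwise and summed over the balls, gives
$$q^{-3/2}\Big(\sum_{\epsilon<|w_{j,2}|\le2\epsilon}|a_j|^2\Big)^{1/2}\lesssim\epsilon^{-m-3}\big(q^{-m-2}\|u_t-v\|_{L^2}+t^{m+1}\big).$$
Since $M=m+4$, we can sum over $\epsilon$ in (5.6). It follows that
$$1=\ell(u_t-v)+\ell(v)\lesssim\big(t+(tq)^{-m-2}\big)\|u_t-v\|_{L^2}+t^{-1}.$$
Choose $t=q^{-(m+2)/(m+3)}$, so that $(tq)^{-m-2}=t$. For small $q$ we obtain
$$\|u_t-v\|_{L^2}\gtrsim t^{-1}\gtrsim t^{-r}\|u_t\|_{H^r},$$
which is the first assertion.

Finally, suppose that $u_t=S_ma$ with $a\in L^2$ and $A(w)a=0$. Integrating (5.5) and using $\int W^2\lesssim t^{-2}$ gives $1\lesssim t^{-m-2}\|a\|_{L^2}$. Hence $\|a\|_{L^2}\gtrsim t\,\|u_t\|_{H^{m+2}}$. By the open mapping theorem, $S_m$ cannot map the admissible $L^2$ densities onto $H_A^{m+2}(\Omega)$. ∎

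## 6 Conclusion

Optimal approximation by exactly constrained linearized networks does not require stable potentials. On convex domains in two and three dimensions, the existence of any potential suffices, provided that the activation degree is large enough and the inner parameters are graded toward finitely many great spheres determined by the symbol. The outer coefficients are still obtained from a linear least-squares problem. The poloidal example shows that quasi-uniform parameters can give a strictly worse exponent.

We have not determined the smallest threshold $m_0$, nor studied the conditioning of the graded systems. For $d\ge4$, the optimal rate remains open for constraints that admit a potential but violate (H).
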